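\documentclass[12pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
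\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}

\title{Geometric ergodicity of exact finite-mixture samplers for species sampling processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Slice samplers and two-stage finite-mixture samplers simulate the posterior of an infinite mixture without truncation error. They depend on a sequence chosen by the user, the schedule. We determine when they converge geometrically. For every proper species sampling process (SSP), the answer is the same for all positive kernels, base measures and data sets of a given size. For every stick-breaking prior with independent lengths and every deterministic schedule, we give a necessary and sufficient condition in terms of the law of the latent truncation index. The usual exponential schedule violates it for every Pitman--Yor prior with discount $\sigma>0$. The total variation error after $t$ iterations then has exact order $t^{-(1-\sigma)/(2\sigma)}$, and estimates of co-clustering probabilities obey the usual central limit theorem if and only if $\sigma<1/3$. In contrast, the remaining-stick schedule is geometrically ergodic for every SSP for which any schedule is. We also exhibit a schedule with this property whose expected truncation index is at most twice the smallest possible.
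\end{abstract}

\noindent{\small\textbf{Keywords:} Bayesian nonparametrics; central limit theorem; Pitman--Yor process; slice sampler; spectral gap.}

\section{Introduction}

Mixtures with infinitely many components are among the most used models in Bayesian nonparametrics, and inference for them usually rests on Markov chain Monte Carlo. A general formulation takes the mixing measure to be a proper \emph{species sampling process} \citep{Pitman1996},
\[
G=\sum_{j\ge1}w_j\delta_{\theta_j},\qquad
x_1,\dots,x_n\mid G\overset{\text{iid}}{\sim}f_G(x)=\sum_{j\ge1}w_jf(x\mid\theta_j).
\]
The weights sum to one, and the atoms are independent draws from $G_0$, independent of the weights. We assume that all weights are positive and write
\[
R_j=\sum_{h>j}w_h,\qquad W_j=1-R_j,\qquad v_j=w_j/R_{j-1}.
\]
The $v_j$ are the stick-breaking lengths. For the Pitman--Yor process they are independent $\mathrm{Beta}(1-\sigma,\alpha+j\sigma)$ variables, and $\sigma=0$ gives the Dirichlet process. For the geometric process of \citet{Fuentes2010} they all equal a single $v\sim\mathrm{Beta}(a_0,b_0)$.

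The blocked Gibbs sampler \citep{Ishwaran2001} alternates between $G$ and the component labels $z_1,\dots,z_n$, and is run in practice on a truncation of $G$. \citet{Walker2007} and \citet{Papas2008} showed how to avoid the truncation error. \citet{Kalli2011} extended Walker's slice sampler to a family indexed by a positive sequence $\xi_j\to0$, which we call a \emph{schedule}. For decreasing schedules, \citet{Mena2025} identified the underlying representation of $G$. It is an average of finite measures, supported on the first $K$ atoms, where
\begin{equation}\label{eq:K}
\PP(K=k\mid\bw)=(\xi_k-\xi_{k+1})s_k,\qquad s_k=\sum_{h\le k}w_h/\xi_h .
\end{equation}
They derived Gibbs samplers from it and compared the exponential schedule $\xi_j=q^j$ with the \emph{natural} schedule $\xi_j=R_{j-1}$. \citet{Mena2026} showed how to recover the schedule from a prescribed law for $K$.

Every schedule gives the correct posterior, so the choice is a matter of cost and of speed of convergence. The cost of one iteration has been studied by \citet{Canale2022} and \citet{Franzolini2026}. The evidence on convergence is numerical \citep{Kalli2011,Hastie2015,Canale2022,Mena2025}, and we know of no earlier proof of geometric ergodicity for these samplers, even with a Dirichlet process prior. Convergence results exist for samplers that integrate $G$ out \citep{Petrone1999}, and for slice samplers of a fixed density \citep{Roberts1999,Natarovskii2021,Power2024}. They do not cover a chain in which $n$ unbounded labels are sliced under weights and atoms that are redrawn at every iteration.

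We show that convergence is governed by the law \eqref{eq:K}. The relevant quantity is the relative excess of the tail of $K$ over the tail of the weights,
\begin{equation}\label{eq:beta}
\beta_j=\frac{\PP(K>j\mid\bw)}{R_j}-1=\frac{\xi_{j+1}s_j}{R_j}.
\end{equation}
Theorem~\ref{thm:data} shows that geometric ergodicity does not depend on the kernel, the base measure or the observed values. Theorem~\ref{thm:iff} shows that, for arbitrary independent lengths and any deterministic decreasing schedule, it holds if and only if
\[
\inf_{j\ge1}\frac{\EE[R_j^n\min(1,\beta_j)]}{\EE[R_j^n]}>0 .
\]
Theorem~\ref{thm:universal} applies to every SSP. It compares the finite sampler with the untruncated blocked Gibbs sampler, and shows that the natural schedule is geometrically ergodic whenever any schedule is. Theorem~\ref{thm:poly} gives the exact polynomial rate of the exponential schedule for Pitman--Yor and geometric priors, and the threshold at which the central limit theorem fails.

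\section{From the posterior to the prior}\label{sec:setup}

Write $f_i(\theta)=f(x_i\mid\theta)$. Our standing assumption on the likelihood is
\[
0<f_i<\infty,\qquad L(I):=\int\prod_{i\in I}f_i\,\mathrm dG_0<\infty\quad\text{for all }I\subseteq\{1,\dots,n\}.
\]
It holds, for example, for Normal kernels with independent Normal and Gamma priors on the mean and precision. Let $G_I$ have density $\prod_{i\in I}f_i/L(I)$ with respect to $G_0$. The prior law of the labels $\bz\in\NN^n$ is $\mu(\bz)=\EE\prod_iw_{z_i}$. Their posterior $\pi(\bz)$ is proportional to $\mu(\bz)\prod_IL(I)$, the product running over the clusters of $\bz$. There are finitely many partitions, so
\begin{equation}\label{eq:equiv}
c\,\mu(\bz)\le\pi(\bz)\le C\mu(\bz).
\end{equation}
Here and below $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, the schedule and the data, but never on labels or on time. We write $\asymp$ for two-sided bounds with such constants, and $\osc(g)=\sup g-\inf g$.

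A schedule may be deterministic or a function of $\bw$. One iteration of the sampler $P_\xi$ moves from $\bz$ to $\bz'$ as follows.
\begin{enumerate}
\item Draw $\bw$ from its prior tilted by $\prod_iw_{z_i}$. Independently, draw $\theta_j\sim G_{\{i:z_i=j\}}$ for each $j$.
\item Draw $u_i\sim\mathrm{Unif}(0,\xi_{z_i})$, independently for $i=1,\dots,n$.
\item Independently for each $i$, set $z_i'=j$ with probability proportional to $\II(\xi_j>u_i)\,w_jf_i(\theta_j)/\xi_j$.
\end{enumerate}
Tilting a law by a positive variable means multiplying by that variable and normalizing. Schedules are strictly decreasing unless we say otherwise. Step~3 then depends on $u_i$ only through $k_i=\max\{j:\xi_j>u_i\}$, and $\PP(k_i\ge k\mid z_i,\bw)=\xi_k/\xi_{z_i}$ for $k\ge z_i$. Under the prior, we write $(Z,K)$ for the pair $(z_1,k_1)$, so that $K$ has law \eqref{eq:K}.

For deterministic $\bxi$, this chain is both the independent slice-efficient sampler of \citet{Kalli2011} and Case~B of \citet{Mena2025}. Case~A of the latter paper draws $\bw$ given $(\bz,\bk)$, and is treated in Proposition~\ref{prop:three}. The formal choice $\xi_j\equiv1$ gives the untruncated blocked Gibbs sampler, which we denote by $P_\infty$. A superscript $0$ indicates a \emph{prior chain}, obtained by setting every $f_i\equiv1$.

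We use three standard facts. First, $P_\xi$ is a data augmentation chain, so it is reversible and positive semidefinite on $L^2(\pi)$ \citep{Liu1994}. Its Dirichlet form is
\begin{equation}\label{eq:dirichlet}
\cE_\xi(g)=\langle g,(I-P_\xi)g\rangle_\pi=\EE_\pi\Var(g(\bz)\mid\bw,\bth,\bu)\le\EE_\pi\Var(g(\bz)\mid\bw,\bth)=\cE_\infty(g),
\end{equation}
where $\EE_\pi$ refers to the joint posterior. All its transition probabilities are positive. Second, such a chain $P$ is \emph{geometrically ergodic}, meaning that $d_{\mathrm{TV}}(P^t(\bz,\cdot),\pi)\le M(\bz)\lambda^t$ for some $\lambda<1$, if and only if $\gap(P)=\inf_g\cE(g)/\Var_\pi(g)$ is positive \citep{Roberts1997,Roberts2001}. Third, with $Q(A,A^c)=\sum_{\bz\in A}\pi(\bz)P(\bz,A^c)$, Cheeger's inequality \citep{Lawler1988} states that
\begin{equation}\label{eq:cheeger}
\Phi^2/8\le\gap(P)\le\Phi,\qquad\Phi=\inf_A\frac{Q(A,A^c)}{\pi(A)\pi(A^c)}.
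\end{equation}

\begin{theorem}\label{thm:data}
For every proper SSP and every schedule, monotone or not, $P_\xi$ is geometrically ergodic if and only if $P^0_\xi$ is. Moreover $\cE_\xi\ge c\,\cE^0_\xi$. The same statements hold for $P_\infty$.
\end{theorem}

The kernel need not be bounded above or away from zero.

\begin{proof}
We show that
\begin{equation}\label{eq:compare}
P_\xi(\bz,\bz')\ge c\,P^0_\xi(\bz,\bz'),\qquad
P_\xi(\bz,A)\le C_\varepsilon P^0_\xi(\bz,A)+4n\varepsilon\quad\text{for every }\varepsilon>0 .
\end{equation}
Given $\bz$, the pair $(\bw,\bu)$ is independent of $\bth$ and has the same law in both chains. Fix it, and let $p_i(j)$ be the probabilities in step~3 of the prior chain. Put $\bar f_i=\sum_jp_i(j)f_i(\theta_j)$. The posterior chain moves to $\bz'$ with probability
\[
\prod_ip_i(z_i')\cdot\EE_{\bth}\prod_i\frac{f_i(\theta_{z_i'})}{\bar f_i}.
\]
Let $\Theta_M=\{\theta:M^{-1}\le f_i(\theta)\le M\text{ for all }i\}$ and $\bar L=\sum_iL(\{i\})$.

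Choose $M$ with $G_I(\Theta_M)\ge1/2$ for all $I$. With probability at least $4^{-n}$, all atoms whose labels occur in $\bz$ or $\bz'$ lie in $\Theta_M$. Independently, by Markov's inequality, the other atoms contribute at most $2\bar L$ to $\sum_i\bar f_i$ with probability at least $1/2$. On both events, each ratio above is at least $\{M(M+2\bar L)\}^{-1}$. This proves the first bound.

For the second, choose $M$ with $G_I(\Theta_M^c)\le\varepsilon$ for all $I$. If $\bar f_i<1/(2M)$, the atoms outside $\Theta_M$ have $p_i$-mass greater than $1/2$, which has probability at most $2\varepsilon$. Let $\Omega$ be the event that all $\bar f_i\ge1/(2M)$ and all atoms occupied by $\bz$ lie in $\Theta_M$. Then $\PP(\Omega)\ge1-3n\varepsilon$. For large $M'\ge M$,
\[
\PP\big(\Omega,\ f_i(\theta_{z_i'})>M'\big)\le2M\int f_i\,\II(f_i>M')\,\mathrm dG_0\le\varepsilon .
\]
Outside these exceptional events the product of ratios is at most $C_\varepsilon=(2MM')^n$.

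By \eqref{eq:equiv} and the first bound, $\cE_\xi\ge c\,\cE^0_\xi$ and $\Var_\pi\le C\Var_\mu$. So a gap for $P^0_\xi$ gives one for $P_\xi$. If $P_\xi^0$ has no gap, \eqref{eq:cheeger} provides sets $A_r$ with $\mu(A_r)\le1/2$ and $Q^0(A_r,A_r^c)/\mu(A_r)\to0$. Then $\pi(A_r^c)\ge c$, and the second bound gives $\limsup_rQ(A_r,A_r^c)/\pi(A_r)\le4n\varepsilon$ for every $\varepsilon$. Hence $P_\xi$ has no gap.
\end{proof}

\section{Geometric ergodicity via the truncation index}\label{sec:iff}

We now characterize the deterministic schedules that work when the lengths are independent. Two lemmas are needed. The first reduces the problem to a single observation.

Fix $i$ and the other labels $\bz_{-i}$. Let $\EE'$ denote expectation under the prior tilted by $\prod_{r\ne i}w_{z_r}$. If the lengths are independent they remain so under $\EE'$, with $v_j$ tilted by
\begin{equation}\label{eq:tilt}
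v_j^{\,n_j}(1-v_j)^{n_j^+},\qquad n_j=\#\{r\ne i:z_r=j\},\quad n_j^+=\#\{r\ne i:z_r>j\}.
\end{equation}
Let $P'$ be the prior chain for one observation under this tilted prior. Its stationary law is $\nu_l=\EE'w_l$, and we denote its Dirichlet form by $\cE'$.

\begin{lemma}\label{lem:reduce}
Suppose the lengths are independent. Then $P_\infty$ is geometrically ergodic. Suppose also that, for some schedule, monotone or not,
\[
\Var_\nu(\varphi)\le A_1\cE'(\varphi)+A_2\osc(\varphi)^2
\]
for all $i$, $\bz_{-i}$ and bounded $\varphi$. Then $\Var_\pi(g)\le C\{A_1\cE_\xi(g)+A_2\osc(g)^2\}$ for all bounded $g$, with $C$ independent of $g$, $A_1$ and $A_2$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:data} and \eqref{eq:equiv} we may work under the prior. The chain $P^0_\infty$ moves from $\bz$ to $(1,\dots,1)$ with probability $\EE[v_1^n\mid\bz]$. This takes at most $n+1$ values, all positive, so the chain is uniformly ergodic. The labels are independent given $\bw$, so the Efron--Stein inequality gives
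\[
\gap(P^0_\infty)\Var_\mu(g)\le\EE\Var(g\mid\bw)\le\sum_i\EE\Var(g\mid\bw,\bz_{-i})\le\sum_i\EE\Var(g\mid\bz_{-i}).
\]
Apply the hypothesis to $\varphi=g(\cdot,\bz_{-i})$. The average of $\cE'(\varphi)$ over $\bz_{-i}$ is
\[
\EE\Var(g\mid\bw,u_i,\bz_{-i})=\EE\Var(g\mid\bw,\bu,\bz_{-i})\le\cE^0_\xi(g).\qedhere
\]
\end{proof}

The second lemma is an isoperimetric inequality on $\NN$. It involves only downward moves and requires no regularity of $\nu$.

\begin{lemma}\label{lem:iso}
Let $P'$ be reversible with respect to a positive law $\nu$ on $\NN$. Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:down}
\sum_{h<l}\min\Big\{P'(l,h),\ \frac{\nu_h}{\nu[l,\infty)}\Big\}\ge\delta\qquad\text{for all }l\ge2 .
\end{equation}
Then $\gap(P')\ge\{\delta-\log(1+\delta)\}^2/8$.
\end{lemma}

\begin{proof}
Let $A$ be a nonempty set with $1\notin A$. For $l\in A$ put $t_l=\nu(A\cap[1,l))/\nu(A)$. Since $\nu[l,\infty)\ge(1-t_l)\nu(A)$, the terms of \eqref{eq:down} with $h\in A$ sum to at most $t_l/(1-t_l)$. Therefore
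\[
\frac{Q(A,A^c)}{\nu(A)}\ge\sum_{l\in A}\frac{\nu_l}{\nu(A)}\Big(\delta-\frac{t_l}{1-t_l}\Big)_+
\ge\int_0^1\Big(\delta-\frac t{1-t}\Big)_+\mathrm dt=\delta-\log(1+\delta),
\]
because the sum is a left Riemann sum of a nonincreasing function. The flow $Q(A,A^c)$ is symmetric in $A$ and $A^c$, and one of these sets omits $1$. Now apply \eqref{eq:cheeger}.
\end{proof}

\begin{theorem}\label{thm:iff}
With $\beta_j$ as in \eqref{eq:beta}, let
\[
\Delta_m=\inf_{j\ge1}\frac{\EE[R_j^m\min(1,\beta_j)]}{\EE[R_j^m]}.
\]
\begin{enumerate}
\item For every proper SSP and every schedule, if $P_\xi$ is geometrically ergodic then $\Delta_m>0$ for $m=1,\dots,n$. In particular,
\begin{equation}\label{eq:tail}
\inf_{j\ge1}\frac{\PP(K>j)}{\EE R_j}>1 .
\end{equation}
\item If the lengths are independent and $\bxi$ is deterministic, then $P_\xi$ is geometrically ergodic if and only if $\Delta_n>0$.
\end{enumerate}
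\end{theorem}

\begin{proof}
\textbf{(1)} By Theorem~\ref{thm:data} we may consider the stationary prior chain. Let $A=\{\bz:z_1,\dots,z_m>j\}$, so that $\mu(A)=\EE R_j^m$ and $\mu(A^c)\ge\EE w_1$. Given $\bw$, the triples $(z_i,k_i,z_i')$ are independent, and $(z_i',k_i)$ has the law of $(Z,K)$. As $k_i\ge z_i$,
\[
\PP(z_i'\le j<z_i\mid\bw)\le\min\{R_j,\PP(Z\le j<K\mid\bw)\}=R_j\min(1,\beta_j).
\]
Hence $Q^0(A,A^c)\le m\,\EE[R_j^m\min(1,\beta_j)]$, and \eqref{eq:cheeger} gives $\gap(P^0_\xi)\le m\Delta_m/\EE w_1$. For \eqref{eq:tail}, note that $\PP(K>j)/\EE R_j\ge1+\Delta_1$.

\smallskip\noindent\textbf{(2)} Suppose $\Delta_n>0$, and fix $i$ and $\bz_{-i}$. We verify \eqref{eq:down}. For $l\ge2$,
\[
\EE[s_K\mid Z=l,\bw]=s_{l-1}+\sum_{j\ge l}\frac{w_j}{\xi_j}\,\frac{\xi_j}{\xi_l}=\frac{R_{l-1}(1+\beta_{l-1})}{\xi_l}.
\]
Given $\bw$, the label moves from $l$ to $h<l$ with probability $(w_h/\xi_h)\,\EE[s_K^{-1}\mid Z=l,\bw]$. By Jensen's inequality,
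\[
\nu_lP'(l,h)\ge\EE'\Big[v_l\,\frac{w_h\,\xi_l/\xi_h}{1+\beta_{l-1}}\Big].
\]
The fraction depends only on $v_1,\dots,v_{l-1}$, and $\nu_l=\EE'v_l\,\EE'R_{l-1}$. Thus
\[
P'(l,h)\ge D(l,h):=\frac1{\EE'R_{l-1}}\,\EE'\Big[\frac{w_h\,\xi_l/\xi_h}{1+\beta_{l-1}}\Big].
\]
Since $\xi_l<\xi_h$ and $\EE'R_{l-1}=\nu[l,\infty)$, we also have $D(l,h)\le\nu_h/\nu[l,\infty)$. So the left side of \eqref{eq:down} is at least
\[
\sum_{h<l}D(l,h)=\frac1{\EE'R_{l-1}}\,\EE'\Big[R_{l-1}\frac{\beta_{l-1}}{1+\beta_{l-1}}\Big].
\]
This is the mean of $\beta_{l-1}/(1+\beta_{l-1})$ when each $v_h$, $h<l$, is independently tilted by $v_h^{n_h}(1-v_h)^{n_h^++1}$. As $n_h^++1\le n$, the ratio of this tilt to $(1-v_h)^n$ is nondecreasing. Each $v_h$ is therefore stochastically at least as large as under the tilt $(1-v_h)^n$. Finally,
\[
\beta_{l-1}=\sum_{h<l}\frac{\xi_l}{\xi_h}\,v_h\prod_{r=h}^{l-1}(1-v_r)^{-1}
\]
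is nondecreasing in every length. Consequently
\[
\sum_{h<l}D(l,h)\ge\frac1{\EE R_{l-1}^n}\,\EE\Big[R_{l-1}^n\frac{\beta_{l-1}}{1+\beta_{l-1}}\Big]\ge\frac{\Delta_n}2 .
\]
The bound is uniform in $l$, $i$ and $\bz_{-i}$. Lemma~\ref{lem:iso}, followed by Lemma~\ref{lem:reduce} with $A_2=0$, completes the proof.
\end{proof}

\subsection{Dirichlet and Pitman--Yor priors}

{\it Dirichlet process.}
Under the tilt $R_j^n$ we have $v_j\sim\mathrm{Beta}(1,\alpha+n)$, and always $\beta_j\ge v_j\xi_{j+1}/\xi_j$. So a deterministic schedule is geometrically ergodic whenever $\inf_j\xi_{j+1}/\xi_j>0$. This includes all exponential and polynomial schedules. On the other hand, $y_j=\PP(K>j)/\EE R_j-1$ satisfies
\[
y_j=\frac{\xi_{j+1}}{\xi_j}\cdot\frac{1+(1+\alpha)y_{j-1}}{\alpha}.
\]
If $\xi_{j+1}/\xi_j\to0$, then $y_j\to0$ and geometric ergodicity fails.

\medskip
{\it Two-parameter Pitman--Yor.}
Put $\lambda_j=1/(1+\sigma j)$. We will use the following fact. If $v\sim\mathrm{Beta}(1-\sigma+a,\alpha+j\sigma+b)$ and $0<x<y\le1$, then
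\begin{equation}\label{eq:betafact}
\PP(x\lambda_j<v<y\lambda_j)\ge c(x,y)>0\qquad\text{for all }j\ge1\text{ and }a,b\in\{0,\dots,n\}.
\end{equation}
Indeed, each probability is positive. For $\sigma=0$ there are finitely many of them, and for $\sigma>0$ the variable $v/\lambda_j$ has a Gamma limit in law. For $\sigma>0$ let $\rho=(1-\sigma)/\sigma$. Then $\EE v_j=\rho/j+O(j^{-2})$, so $\EE R_j\asymp j^{-\rho}$ and $\EE w_j\asymp j^{-1-\rho}$.

\begin{corollary}\label{cor:PY}
For a Pitman--Yor prior with $\sigma>0$ and a deterministic schedule, $P_\xi$ is geometrically ergodic if and only if \eqref{eq:tail} holds. This is the case for $\xi_j=j^{-p}$ with any $p>0$, and for no exponential schedule.
\end{corollary}

\begin{proof}
Assume that $y_j=\xi_{j+1}\EE s_j/\EE R_j\ge\delta>0$ for all $j$, which is \eqref{eq:tail}. Write
\[
\beta_j=y_j\sum_{h\le j}\omega_hY_h,\qquad \omega_h=\frac{\EE w_h}{\xi_h\EE s_j},\qquad Y_h=\frac{w_h/R_j}{\EE w_h/\EE R_j}.
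\]
Under the tilt $R_j^n$, the lengths $v_l$, $l\le j$, are independent $\mathrm{Beta}(1-\sigma,\alpha+n+l\sigma)$ variables. Their means are $\rho/l+O(l^{-2})$ and their variances are $O(l^{-2})$. By Chebyshev's inequality, $\sum_{h<l\le j}v_l\ge\rho\log(j/h)-C$ with probability at least $1/2$. Independently, $v_h\ge c/h$ with probability at least $c$, by \eqref{eq:betafact}. On both events,
\[
\frac{w_h}{R_j}\ge v_h\exp\Big(\sum_{h<l\le j}v_l\Big)\ge c\,h^{-1-\rho}j^{\rho},
\]
and so $Y_h\ge c$. The $\omega_h$ sum to one, so concavity gives $\min(1,\beta_j)\ge\sum_h\omega_h\min(1,\delta Y_h)$. Hence $\Delta_n>0$. Necessity is Theorem~\ref{thm:iff}(1).

For the last assertion, $y_j\asymp j^\rho\sum_{h\le j}h^{-1-\rho}\xi_{j+1}/\xi_h$. If $\xi_j=j^{-p}$, the terms with $h>j/2$ give $y_j\ge c$. If $\xi_j=q^j$, then $y_j\le C/j$.
\end{proof}

Proposition~2 of \citet{Mena2025} shows that $\PP(K=k)\sim\EE w_k$ when the schedule is exponential and the mean weights decay like a power. By \eqref{eq:tail}, this agreement of tails rules out geometric ergodicity for every SSP to which that proposition applies.

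The two lemmas also cover the choice $\xi_j=w_j$, which is random and not monotone. It gives the dependent slice-efficient sampler of \citet{Kalli2011}, the blocked form of Walker's algorithm.

\begin{proposition}\label{prop:walker}
For every Pitman--Yor prior, including the Dirichlet process, the sampler with $\xi_j=w_j$ is geometrically ergodic.
\end{proposition}

\begin{proof}
Let $z_i=l>h$. By \eqref{eq:betafact}, the event $\{v_h>\lambda_h/2,\ \lambda_l/4<v_l<\lambda_l/2\}$ has probability at least $c$ given $\bz$. On it $w_h>w_l>u_i$. The prior chain chooses uniformly from $\{j:w_j>u_i\}$. On the same event, the expected size of this set given $\bw$ is
\[
\sum_j\min(1,w_j/w_l)\le l-1+1/v_l\le9l .
\]
By Jensen's inequality, $P'(l,h)\ge c/l$. Also $\nu_h/\nu[l,\infty)\ge\EE'v_h\ge c/l$. So \eqref{eq:down} holds uniformly in $\bz_{-i}$, and Lemmas~\ref{lem:reduce} and~\ref{lem:iso} apply.
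\end{proof}

\section{Schedules for arbitrary SSPs}\label{sec:universal}

We now drop the independence of the lengths and argue conditionally on the weights and atoms. The next lemma expresses the movement of one label through a weighted Hardy inequality.

\begin{lemma}\label{lem:hardy}
Fix $\bxi$ and a positive law $p$ on $\NN$. Let $Z\sim p$ and $\PP(K\ge k\mid Z=j)=\xi_k/\xi_j$ for $k\ge j$. Put
\[
r_j=\frac{\xi_{j+1}^{-1}-\xi_j^{-1}}{\sum_{h\le j}p_h/\xi_h}.
\]
For any $j_0\ge1$, let $B=\max(B_+,B_-)$, where
\[
B_+=\sup_{j\ge j_0}\ p(j,\infty)\sum_{h=j_0}^jr_h,\qquad B_-=\sup_{j<j_0}\ p[1,j]\sum_{h=j}^{j_0-1}r_h ,
\]
and $B_-=0$ if $j_0=1$. Then $\Var g(Z)\le(1+4B)\,\EE\Var(g(Z)\mid K)$ for all $g\in L^2(p)$.
\end{lemma}

\begin{proof}
For bounded $\varphi$, let $H_j$ and $V_j$ be the mean and variance of $\varphi(K)$ given $Z=j$. Given $Z=j$, the index $K$ equals $j$ with probability $1-\xi_{j+1}/\xi_j$, and otherwise has the law of $K$ given $Z=j+1$. The formula for the variance of a two-component mixture gives
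\[
\xi_jV_j=\xi_{j+1}V_{j+1}+\frac{(H_{j+1}-H_j)^2}{\xi_{j+1}^{-1}-\xi_j^{-1}}.
\]
Since $\xi_jV_j\to0$, we can iterate this identity and sum against $p_j/\xi_j$ to obtain
\[
\EE\Var(\varphi(K)\mid Z)=\sum_j\frac{(H_{j+1}-H_j)^2}{r_j}.
\]
The discrete Hardy inequality \citep{Muckenhoupt1972,Miclo1999}, applied on each side of $j_0$, states that $\sum_jp_j(H_j-H_{j_0})^2\le4B\sum_j(H_{j+1}-H_j)^2/r_j$. Thus $\Var\EE[\varphi(K)\mid Z]\le4B\,\EE\Var(\varphi(K)\mid Z)$. Equivalently, the operator $\varphi\mapsto\EE[\varphi(K)\mid Z]$ has squared norm at most $4B/(1+4B)$ on centered functions. Its adjoint $g\mapsto\EE[g(Z)\mid K]$ has the same norm, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $G$ be any proper SSP. Suppose that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:quenched}
\beta_j\ge\delta W_j\quad\text{for all }j,\text{ almost surely}.
\end{equation}
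Then $P_\xi$ is geometrically ergodic if and only if $P_\infty$ is. If in addition $\kappa=\max_i(\sup f_i/\inf f_i)$ is finite, then
\begin{equation}\label{eq:peskun}
\frac{\delta^2}{37\kappa}\,\cE_\infty(g)\le\cE_\xi(g)\le\cE_\infty(g)\qquad\text{for all }g\in L^2(\pi).
\end{equation}
\end{theorem}

The constant in \eqref{eq:peskun} involves the likelihood of one observation at a time, and has no other dependence on $n$.

\begin{proof}
Fix $\bw$ and apply Lemma~\ref{lem:hardy} with $p=\bw$ and $j_0=\min\{j:W_j\ge1/2\}$. Let $T_j=\PP(K>j\mid\bw)$. Then $T_j-R_j=\xi_{j+1}s_j$ and $T_{j-1}-R_j=\xi_js_j$, so
\[
r_j=\frac{T_{j-1}-T_j}{(T_{j-1}-R_j)(T_j-R_j)}.
\]
By \eqref{eq:quenched}, both factors in the denominator are at least $\delta W_jR_j$.

For $j\ge j_0$ they are at least $\delta R_j/2$, and hence at least $\delta T_{j-1}/3$ and $\delta T_j/3$ respectively. So $r_j\le9\delta^{-2}(T_j^{-1}-T_{j-1}^{-1})$. As $R_j\le T_j$, we get $B_+\le9\delta^{-2}$.

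For $j<j_0$ they are at least $\delta W_j/2$. Since $W_h\ge\max(W_j,1-T_h)$ for $h\ge j$,
\[
W_j\sum_{h=j}^{j_0-1}r_h\le\frac{4W_j}{\delta^2}\sum_{h\ge j}\frac{T_{h-1}-T_h}{\max(W_j,1-T_h)^2}\le\frac{4W_j}{\delta^2}\int_0^1\frac{\mathrm dx}{\max(W_j,x)^2}\le\frac8{\delta^2}.
\]
Thus $\Var g(Z)\le37\delta^{-2}\,\EE\Var(g(Z)\mid K)$ when $Z\sim\bw$.

Under the posterior, given $(\bw,\bth)$, the label $z_i$ has law $p_j=w_jf_i(\theta_j)/f_G(x_i)$. The ratio $p_j/w_j$ varies by a factor of at most $\kappa$, and the law of $k_i$ given $z_i$ is unchanged. The formulas $\Var g(Z)=\inf_a\EE(g(Z)-a)^2$ and $\EE\Var(g(Z)\mid K)=\inf_\varphi\EE(g(Z)-\varphi(K))^2$ show that the last inequality holds for $p$ with constant $37\kappa\delta^{-2}$.

Given $(\bw,\bth)$, the pairs $(z_i,k_i)$ are independent. The transition $\bz\to\bk\to\bz'$ is therefore a tensor product of positive semidefinite Markov operators, and its gap is the smallest of their gaps. This is the tensorization of maximal correlation \citep{Witsenhausen1975}. So
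\[
\Var(g\mid\bw,\bth)\le37\kappa\delta^{-2}\,\EE_\pi[\Var(g\mid\bw,\bth,\bk)\mid\bw,\bth].
\]
Taking expectations and using \eqref{eq:dirichlet} proves \eqref{eq:peskun}. The prior chains have $\kappa=1$, so the first assertion follows from Theorem~\ref{thm:data}.
\end{proof}

The natural schedule has $\beta_j=\sum_{h\le j}v_h\ge W_j$, so it satisfies \eqref{eq:quenched} with $\delta=1$. The cheapest schedule to do so is the one with $\beta_j=W_j$. We call it the \emph{balanced} schedule. It is obtained from the inversion formula of \citet[Proposition~3.2]{Mena2026}:
\begin{equation}\label{eq:balanced}
\xi_1=1,\qquad\frac{\xi_{j+1}}{\xi_j}=\frac{W_j-W_j^2}{W_j-W_{j-1}^2}.
\end{equation}
Indeed, induction gives $\xi_js_j=W_j-W_{j-1}^2$ and $\xi_{j+1}s_j=W_jR_j$, which also shows that $\xi_j\downarrow0$. The ratio in \eqref{eq:balanced} involves only $w_1,\dots,w_j$, so $k_i$ can be drawn by scanning upward from $z_i$.

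\begin{corollary}\label{cor:universal}
For every proper SSP the following are equivalent: (i) $P_\xi$ is geometrically ergodic for some schedule; (ii) $P_\infty$ is geometrically ergodic; (iii) $P_\xi$ is geometrically ergodic for both the natural and the balanced schedule. They hold whenever the lengths are independent. Moreover, $\EE[K\mid\bw]$ for the balanced schedule is at most twice its value for any other schedule.
\end{corollary}

\begin{proof}
The equivalence follows from \eqref{eq:dirichlet} and Theorem~\ref{thm:universal}. Lemma~\ref{lem:reduce} gives (ii) for independent lengths. Every schedule has $\PP(K>j\mid\bw)\ge R_j$, and the balanced one has $\PP(K>j\mid\bw)=R_j(1+W_j)\le2R_j$.
\end{proof}

A Normal location kernel on the whole line has $\kappa=\infty$. For bounded kernels such as this one, an explicit comparison is still available if the natural schedule is tempered. Let $p(x_i\mid\bx_{-i})$ be the leave-one-out predictive density, and put $\Lambda=\sum_i\sup_\theta f_i(\theta)/p(x_i\mid\bx_{-i})\ge1$.

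\begin{proposition}\label{prop:tempered}
Let $G$ be any proper SSP. Suppose that $\Lambda$ and $t_\infty=1/\gap(P_\infty)$ are finite. For $0<\varepsilon\le1/e$, take $\xi_j=R_{j-1}^\gamma$ with $1/\gamma=\log(t_\infty\Lambda/\varepsilon)$. Then, for all bounded $g$ and $t\ge0$,
\[
\Var_\pi(P_\xi^tg)\le\big(e^{-t/(23t_\infty)}+\varepsilon\big)\osc(g)^2 .
\]
\end{proposition}

\begin{proof}
Let $M=e^{1/\gamma}$. The posterior mean of $1/f_G(x_i)$ is $1/p(x_i\mid\bx_{-i})$. So, with posterior probability at least $1-\Lambda/M$, we have $\sup f_i\le Mf_G(x_i)$ for all $i$. On this event the conditional law $p$ of $z_i$ satisfies
\[
p[j,\infty)\le\min(1,MR_{j-1})\le(MR_{j-1})^\gamma=e\,\xi_j .
\]
Apply Lemma~\ref{lem:hardy} with $j_0$ the smallest median of $p$. As $\xi_h\le1$, the denominator of $r_j$ is at least $p[1,j]$. Hence $B_+\le\sup_j2p(j,\infty)/\xi_{j+1}\le2e$ and $B_-\le1/\xi_{j_0}\le2e$. Tensorizing as before, and using $1+8e<23$, we obtain
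\[
\Var_\pi(g)\le t_\infty\cE_\infty(g)\le23t_\infty\cE_\xi(g)+\varepsilon\osc(g)^2 .
\]
Suppose $\osc(g)=1$ and let $y_t=\Var_\pi(P_\xi^tg)$. Since $P_\xi$ is positive semidefinite,
\begin{equation}\label{eq:decrement}
y_t-y_{t+1}\ge\cE_\xi(P_\xi^tg).
\end{equation}
As $\osc(P_\xi^tg)\le1$, this gives $y_{t+1}-\varepsilon\le\{1-1/(23t_\infty)\}(y_t-\varepsilon)$, and the result follows.
\end{proof}

For the Dirichlet process the tempered schedule has $\EE[K-Z]\le\sum_{d\ge0}\{\alpha/(\alpha+\gamma)\}^d=1+\alpha/\gamma$. Its extra cost under the prior is thus logarithmic in $t_\infty\Lambda/\varepsilon$.

\subsection{Dependent lengths and the three-step sampler}

\begin{corollary}\label{cor:geometric}
For the geometric process, $P_\infty$ is geometrically ergodic, and so are the natural and balanced samplers. A deterministic schedule is geometrically ergodic if and only if $\inf_j\xi_{2j}/\xi_j>0$.
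\end{corollary}

\begin{proof}
Let $N=\sum_i(z_i-1)$. In $P^0_\infty$ we draw $v\sim\mathrm{Beta}(a_0+n,b_0+N)$, and the new value of $N$ is $\mathrm{NegBin}(n,v)$. Let $V(\bz)=\Gamma(N+n+a_0/2)/\Gamma(N+n)$. Summing the negative binomial series gives $\EE[V\mid v]=v^{-a_0/2}\,\Gamma(n+a_0/2)/\Gamma(n)$. Integrating over $v$, we find
\begin{equation}\label{eq:drift}
\lim_{N\to\infty}\frac{P^0_\infty V}{V}=\frac{\Gamma(n+a_0/2)^2}{\Gamma(n)\Gamma(n+a_0)}<1,
\end{equation}
by strict log-convexity of $\Gamma$. A geometric drift toward a finite set implies geometric ergodicity \citep[Theorem~15.0.1]{Meyn2009}. Theorem~\ref{thm:data} and Corollary~\ref{cor:universal} give the first assertion.

If $\xi_{2h}\ge d\,\xi_h$ for all $h$, keeping only the terms $h>j/2$ in $s_j$ gives
\[
R_j\beta_j\ge d\,(R_{\lfloor j/2\rfloor}-R_j)=d\,R_{\lfloor j/2\rfloor}W_{\lceil j/2\rceil}\ge d\,R_jW_j/2,
\]
and Theorem~\ref{thm:universal} applies. For the converse put $F_j=\sum_{h\le j}\xi_h^{-1}$, so that $\beta_j\le jv(1-v)^{-j}\cdot\xi_{j+1}F_j/j$. Under the tilt $R_j$ we have $v\sim\mathrm{Beta}(a_0,b_0+j)$, and the variables $jv(1-v)^{-j}$ are tight. So $\Delta_1>0$ forces $\xi_{j+1}^{-1}\le CF_j/j$. Then $F_{j+1}\le(1+C/j)F_j$, whence $F_{2j}\le CF_j\le Cj/\xi_j$. It follows that $\xi_{2j}^{-1}\le CF_{2j}/j\le C/\xi_j$.
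\end{proof}

{\it Dirichlet process with a Gamma prior on $\alpha$.}
Here step~1 draws $(\alpha,\bw)$ jointly given $\bz$. With $N_l=\#\{i:z_i\ge l\}$ and $V=\sum_iz_i=\sum_lN_l$, the likelihood of $\alpha$ is proportional to $\{\Gamma(\alpha)/\Gamma(\alpha+n)\}\prod_l\alpha/(\alpha+N_l)$. Its logarithmic derivative is at most $V/\alpha^2$. The conditional density of $\alpha$ thus has logarithmic derivative at most $-c$ for $\alpha\ge C\sqrt V$, and so $\EE[\alpha\mid\bz]\le C\sqrt V$. Given $(\alpha,\bz)$ the lengths are independent with means at least $1/(1+\alpha+n)$, so $\EE[z_i'\mid\alpha,\bz]\le1+\alpha+n$ in $P^0_\infty$. Hence $P^0_\infty V\le C\sqrt V$, which is a geometric drift. The natural and balanced samplers are again geometrically ergodic.

\medskip
Case~A of \citet{Mena2025} uses the natural schedule and cycles through the full conditionals of $(\bw,\bth)$, $\bz$ and $\bk$. This chain is not reversible, but it can be handled with the same estimates.

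\begin{proposition}\label{prop:three}
Take the natural schedule, with independent lengths or geometric weights. The three-step Gibbs sampler, in any order, has norm less than one on centered square-integrable functions of $(\bw,\bth,\bz,\bk)$.
\end{proposition}

\begin{proof}
The three updates act as the orthogonal projections $\Pi_1=\EE_\pi[\,\cdot\mid\bz,\bk]$, $\Pi_2=\EE_\pi[\,\cdot\mid\bw,\bth,\bk]$ and $\Pi_3=\EE_\pi[\,\cdot\mid\bw,\bth,\bz]$. As is standard for alternating projections \citep[see][]{Chlebicka2025}, it suffices to prove
\begin{equation}\label{eq:proj}
\|g\|\le C\sum_{r=1}^3\|g-\Pi_rg\|\qquad\text{for centered }g .
\end{equation}
Indeed, if one cycle leaves a unit vector $g$ with squared norm $1-\varepsilon^2$, each step moves it by at most $\varepsilon$. Then $g$ is within $3\varepsilon$ of the range of each $\Pi_r$, and \eqref{eq:proj} bounds $\varepsilon$ below.

By the triangle inequality we may replace $g$ by $\Pi_1g$, and so assume that $g=g(\bz,\bk)$. The terms $r=2,3$ are then square roots of Dirichlet forms of chains on the pairs $(\bz,\bk)$. The bound \eqref{eq:equiv} holds for these pairs. The first bound in \eqref{eq:compare} was proved conditionally on $(\bw,\bu)$, so it applies to the chain for $r=2$. The transitions for $r=3$ do not involve the data. We may therefore take $f_i\equiv1$.

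Given $\bw$, the proof of Theorem~\ref{thm:universal} shows that $\Pi_2\Pi_3$ has norm at most $(36/37)^{1/2}$ on centered functions. Hence
\[
c\,\|g-\EE[g\mid\bw]\|\le\|g-\Pi_2\Pi_3g\|\le\|g-\Pi_2g\|+\|g-\Pi_3g\| .
\]
Now $\|g-\EE[g\mid\bw]\|^2$ is the Dirichlet form of the chain $(\bz,\bk)\to\bw\to(\bz',\bk')$, and it remains to show that this chain has a gap. We have $\PP(\bz,\bk\mid\bw)=\prod_iv_{z_i}w_{k_i}\II(z_i\le k_i)$. For independent lengths, the chain moves to the state with all entries $1$ with probability $\EE[v_1^{2n}\mid\bz,\bk]$, which takes finitely many positive values. For geometric weights, $N=\sum_i(k_i-1)$ is sufficient for $v$ and has law $\mathrm{NegBin}(2n,v)$, so \eqref{eq:drift} applies with $2n$ in place of $n$.
\end{proof}

\section{Exponential schedules and the central limit theorem}\label{sec:poly}

In this section $\xi_j=q^j$ with $q=e^{-\eta}\in(0,1)$. The prior is either Pitman--Yor with $\sigma>0$, in which case $\rho=(1-\sigma)/\sigma$, or geometric, in which case we set $\rho=a_0$. In both cases $\pi(z_1>j)\asymp\EE R_j\asymp j^{-\rho}$. Let $(\bz^{(t)})$ be the stationary chain. For bounded $g$, put $\bar g=g-\pi(g)$ and
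\[
\gamma_t(g)=\Cov\big(g(\bz^{(0)}),g(\bz^{(t)})\big),\qquad\hat g_S=\frac1S\sum_{t=1}^Sg(\bz^{(t)}).
\]
The next result concerns functions whose mean changes when an observation has a remote label, in the sense that
\begin{equation}\label{eq:sensitive}
\lim_{j\to\infty}\EE_\pi[\bar g\mid z_1=j]\ \text{ exists and is not zero}.
\end{equation}

\begin{theorem}\label{thm:poly}
For every $q$, every kernel and every data set as in Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item For each starting state $\bz$, we have $d_{\mathrm{TV}}(P_\xi^t(\bz,\cdot),\pi)\asymp t^{-\rho/2}$, with constants depending on $\bz$.
\item For every bounded $g$, we have $0\le\gamma_t(g)\le C\osc(g)^2t^{-\rho/2}$. If $g$ satisfies \eqref{eq:sensitive}, then $\gamma_t(g)\asymp t^{-\rho/2}$ and, for $S\ge2$,
\[
\Var(\hat g_S)\asymp\begin{cases}S^{-1},&\rho>2,\\ S^{-1}\log S,&\rho=2,\\ S^{-\rho/2},&\rho<2,\end{cases}
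\]
with constants depending on $g$.
\item If $g$ is bounded and satisfies \eqref{eq:sensitive}, then $\sqrt S\,(\hat g_S-\pi(g))$ converges in law to a centered normal variable if and only if $\rho>2$.
\item For $n\ge2$, condition \eqref{eq:sensitive} holds for the co-clustering indicator $\II(z_1=z_2)$. For the geometric process it also holds for the number of occupied clusters $c_n$.
\end{enumerate}
\end{theorem}

The condition $\rho>2$ reads $\sigma<1/3$ for the Pitman--Yor process and $a_0>2$ for the geometric process. The rate arises because a large label moves like a random walk with steps of order one. It needs about $j^2$ iterations to return from level $j$, so after $t$ iterations the mass $\pi(z_1>\sqrt t\,)$ has not yet equilibrated.

\begin{proof}
\emph{Upper bounds.} We prove the weak Poincar\'e inequality
\begin{equation}\label{eq:wpi}
\Var_\pi(g)\le CJ^2\cE_\xi(g)+CJ^{-\rho}\osc(g)^2\qquad\text{for all }J\ge1 .
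\end{equation}

For the geometric process, apply Lemma~\ref{lem:hardy} with $p=\bw$ and $j_0=1$. Here $r_j\le1/(qw_j)$, so $B\le1/(qv^2)$. Tensorizing on the event $v\ge1/J$ gives
\[
\cE^0_\infty(g)\le CJ^2\cE^0_\xi(g)+\PP(v<1/J)\osc(g)^2 .
\]
Corollary~\ref{cor:geometric}, Theorem~\ref{thm:data} and \eqref{eq:equiv} now give \eqref{eq:wpi}.

For the Pitman--Yor process, fix $i$ and $\bz_{-i}$. By \eqref{eq:tilt}, $\EE'v_l$ is of order $1/l$ and bounded away from one. It equals $\rho/l+O(l^{-2})$ except for at most $n-1$ indices. Hence $\nu_l\asymp l^{-1-\rho}$, uniformly in $\bz_{-i}$. Let $z_i=l\ge2$. With probability $1-q$ we have $k_i=l$, and the prior chain then chooses $l-1$ with probability at least $v_{l-1}/(v_{l-1}+Y)$, where
\[
Y=\frac{v_l}q+\sum_{h\le l-2}q^{l-1-h}\frac{w_h}{R_{l-2}} .
\]
Given $\bz$, the variable $Y$ is independent of $v_{l-1}$. For $h\le l-2$, independence of the lengths gives $\EE[w_h/R_{l-2}\mid\bz]=\nu_h/\nu[l-1,\infty)\le Ch^{-1-\rho}l^\rho$. So $\EE[Y\mid\bz]\le C/l$. Markov's inequality and \eqref{eq:betafact} yield $P'(l,l-1)\ge c$. Since $\nu_l\le C\nu_{h+1}$ for $l>h$, the Cauchy--Schwarz inequality gives
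\[
\sum_{l\le J}\nu_l\{\varphi(l)-\varphi(1)\}^2\le CJ^2\sum_h\nu_{h+1}\{\varphi(h+1)-\varphi(h)\}^2\le CJ^2\cE'(\varphi).
\]
The terms $l>J$ contribute at most $CJ^{-\rho}\osc(\varphi)^2$. Lemma~\ref{lem:reduce} gives \eqref{eq:wpi}.

The passage from \eqref{eq:wpi} to a rate follows \citet{Rockner2001} and \citet{Andrieu2022}. Let $\osc(g)\le1$ and $y_t=\Var_\pi(P_\xi^tg)$. Apply \eqref{eq:wpi} to $P_\xi^tg$ with $CJ^{-\rho}=y_t/2$. By \eqref{eq:decrement}, $y_t-y_{t+1}\ge c\,y_t^{1+2/\rho}$, and hence $y_t\le C(1+t)^{-\rho/2}$. Splitting $P_\xi^t$ into two nearly equal powers, we obtain
\begin{equation}\label{eq:cov}
|\langle\bar g_1,P_\xi^t\bar g_2\rangle_\pi|\le C\osc(g_1)\osc(g_2)\,t^{-\rho/2}.
\end{equation}
This is the upper bound on $\gamma_t$ in (2). Taking $g_1$ to be the indicator of the starting state gives the upper bound in (1).

\smallskip\noindent\emph{Lower bounds.} Let $g$ satisfy \eqref{eq:sensitive}. Put $\psi(x)=\min\{1,(x-1)_+\}$ and $\varphi(\bz)=\psi(z_1/J)$. For large $J$,
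\[
|\langle\bar g,\varphi\rangle_\pi|\ge cJ^{-\rho},\qquad\|\varphi\|^2\le\pi(z_1>J)\le CJ^{-\rho}.
\]
The increment $k_1-z_1$ is geometric and independent of $\bz$. So, by \eqref{eq:dirichlet},
\[
\cE_\xi(\varphi)\le\EE_\pi\{\psi(z_1/J)-\psi(k_1/J)\}^2\le J^{-2}\,\EE_\pi[(k_1-z_1)^2\,\II(k_1>J)]\le CJ^{-2-\rho}.
\]
The difference $\varphi(\bz^{(t)})-\varphi(\bz^{(0)})$ has second moment $2\langle\varphi,(I-P_\xi^t)\varphi\rangle_\pi\le2t\cE_\xi(\varphi)$. It vanishes outside an event of probability at most $CJ^{-\rho}$. As $g$ is bounded, the Cauchy--Schwarz inequality gives
\[
|\langle\bar g,P_\xi^t\varphi-\varphi\rangle_\pi|\le C\sqrt t\,J^{-1-\rho}.
\]
Take $J=M\sqrt t$ with $M$ a large constant. Then $|\langle P_\xi^t\bar g,\varphi\rangle_\pi|\ge cJ^{-\rho}$, and so
\[
\gamma_t(g)\ge\gamma_{2t}(g)=\|P_\xi^t\bar g\|^2\ge\frac{cJ^{-2\rho}}{\|\varphi\|^2}\ge c\,t^{-\rho/2}.
\]
Summing the covariances completes (2). The indicator of a single state $\bz$ satisfies \eqref{eq:sensitive}, and its autocovariance is $\pi(\bz)\{P_\xi^t(\bz,\bz)-\pi(\bz)\}$. This completes (1).

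\smallskip\noindent\emph{The central limit theorem.} If $\rho>2$ the covariances are summable, which for a reversible chain implies the central limit theorem \citep{Kipnis1986}.

Conversely, suppose that it holds. Fix a state $o$, let $\tau=\min\{t\ge1:\bz^{(t)}=o\}$, and put $X=\sum_{t=0}^{\tau-1}\bar g(\bz^{(t)})$. For an ergodic chain and $g\in L^2(\pi)$, the central limit theorem with normalization $\sqrt S$ implies $\EE_oX^2<\infty$ \citep{Chen1999,Bednorz2008}. Define $H(\bz)=\EE_{\bz}X$, which is finite by positive recurrence. Then $H(o)=0$ and $H-P_\xi H=\bar g$. Starting from $o$, the martingale $\EE_o[X\mid\bz^{(0)},\dots,\bz^{(t)}]$ has increments $D_t\,\II(t<\tau)$, where $D_t=\bar g(\bz^{(t)})+H(\bz^{(t+1)})-H(\bz^{(t)})$. By Kac's formula,
\[
\EE_\pi D_0^2=\pi(o)\,\EE_o\sum_{t<\tau}D_t^2=\pi(o)\,\EE_oX^2<\infty .
\]
So $E_H=\frac12\EE_\pi\{H(\bz^{(1)})-H(\bz^{(0)})\}^2$ is finite. For finitely supported $\varphi$, reversibility and the Cauchy--Schwarz inequality give
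\[
\langle\bar g,\varphi\rangle_\pi^2=\langle H-P_\xi H,\varphi\rangle_\pi^2\le E_H\,\cE_\xi(\varphi).
\]
The inequality between the outer terms extends to $\varphi\in L^2(\pi)$ by density. Take $\varphi=\sum_{t<S}P_\xi^t\bar g$. Then $\cE_\xi(\varphi)=\langle\varphi,\bar g-P_\xi^S\bar g\rangle_\pi\le\langle\varphi,\bar g\rangle_\pi$, and therefore $\sum_{t<S}\gamma_t(g)\le E_H$ for all $S$. By (2), this forces $\rho>2$.

\smallskip\noindent\emph{The examples in (4).} For the Pitman--Yor process, $\mu(z_2=j\mid z_1=j)=\EE w_j^2/\EE w_j\le\EE v_j^2/\EE v_j\to0$. For the geometric process, any given tie has prior probability at most $v$ given $(v,z_1)$, and $\EE[v\mid z_1=j]\to0$. By \eqref{eq:equiv}, the posterior probabilities of these ties also tend to zero. The limits in \eqref{eq:sensitive} are thus $-\pi(z_1=z_2)<0$ and $n-\pi(c_n)>0$.
\end{proof}

\begin{remark}\label{rem:hyper}
For any SSP, an exponential schedule raises $z_1$ by at most an independent geometric variable at each iteration, however the other parameters are updated. Hence $d_{\mathrm{TV}}(P_\xi^t(\bz,\cdot),\pi)\ge c\,\EE R_{\lceil Ct\rceil}-e^{-ct}$ for large $t$. This is the obstruction found by \citet{Jarner2003} for chains of random walk type; see also \citet{Jarner2007} for polynomial rates of Metropolis algorithms with heavy-tailed targets. If the prior on the mass $\alpha$ of a Dirichlet process has unbounded support, then $\EE R_j=\EE\{\alpha/(1+\alpha)\}^j$ decays more slowly than any exponential. The exponential schedule is then not geometrically ergodic, although it is for each fixed $\alpha$.
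\end{remark}

\section{Illustrations}

Table~\ref{tab:summary} collects the results for the priors considered by \citet{Mena2025}. Every entry holds for all kernels and data sets allowed in Section~\ref{sec:setup}.

\begin{table}[htb]
\caption{Convergence of $P_\xi$. GE means geometrically ergodic. A dash marks a case not treated here.\label{tab:summary}}
\centering\small
\begin{tabular}{lcccc}
\toprule
Prior & $\xi_j=q^j$ & $\xi_j=j^{-p}$ & $\xi_j=w_j$ & natural, balanced\\
\midrule
Dirichlet, fixed $\alpha$ & GE & GE & GE & GE\\
Dirichlet, Gamma prior on $\alpha$ & not GE & -- & -- & GE\\
Pitman--Yor, $\sigma>0$ & rate $t^{-(1-\sigma)/(2\sigma)}$ & GE & GE & GE\\
Geometric, $v\sim\mathrm{Beta}(a_0,b_0)$ & rate $t^{-a_0/2}$ & GE & GE & GE\\
\bottomrule
\end{tabular}
\end{table}

{\it Two-parameter Pitman--Yor.}
Take $\sigma=0.4$. With an exponential schedule, the estimated probability that two observations share a cluster has root mean squared error of order $S^{-3/8}$. Tuning $\eta$ cannot change this exponent. The balanced schedule restores the order $S^{-1/2}$ and the central limit theorem. It has $\EE K<\infty$ for every $\sigma<1/2$, and no schedule has $\EE K<\infty$ for $\sigma\ge1/2$, because $\sum_j\EE R_j$ then diverges.

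\medskip
{\it Geometric weights.}
Here $\xi_j=w_j$ is the natural schedule up to scale. The experiments of \citet{Mena2025} take $v$ uniform, so $\rho=1$. With an exponential schedule, the ergodic mean of $c_n$ then has root mean squared error of order $S^{-1/4}$, against $S^{-1/2}$ with the natural schedule. The constant in front of $S^{-1/4}$ depends on the data and can be very small, so the theorem does not by itself assess a particular finite run.

\section{Conclusions}

The truncation index of the two-stage representation determines more than the cost of an iteration. Geometric convergence requires its tail to exceed that of the weights by a fixed factor, and for independent lengths and deterministic schedules Theorem~\ref{thm:iff} turns this into an exact criterion. The requirement is cheap to meet. The balanced schedule meets it for every SSP at no more than twice the minimal expected index. Exponential schedules fail it for Pitman--Yor and geometric priors, to the point that the usual Monte Carlo standard errors can be invalid.

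Two limitations should be noted. The explicit bounds in Theorem~\ref{thm:universal} and Proposition~\ref{prop:tempered} are relative to the untruncated blocked Gibbs sampler, which can itself be slow, and we have not determined how its gap depends on $n$. Also, the negative results concern samplers without label-switching moves such as those of \citet{Papas2008} and \citet{Hastie2015}. Adding a move that preserves the posterior cannot destroy a contraction in $L^2(\pi)$, so the positive results are unaffected. Which such moves repair an exponential schedule remains open.

\end{document}
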